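# A Metric Learned by Loss Minimization Is Sufficient for the Label, but Its Nearest Neighbors Can Be Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether a metric that minimizes a pairwise loss leads to an optimal classifier. In general, metrics cannot approach the best pairwise decision function, so the usual surrogate risk arguments do not apply. Nevertheless, for smooth convex losses and any number $K$ of classes, we prove that an embedding whose risk is within $\varepsilon$ of the best achievable by metrics raises the Bayes error by $\mathcal O((K\varepsilon)^{1/4})$. This order is optimal. Random balls of the learned metric then give a nearest neighbor rule whose excess error bound depends on neither the distribution nor the dimension. In contrast, taking neighbors in the learned metric itself can fail, and we determine when it does for well trained metrics. The log loss and the smoothed hinge loss serve as examples.

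## 1 Introduction

The accuracy of a nearest neighbor classifier depends on its metric, and many algorithms learn this metric from labeled data, e.g., [Goldberger *et al.*, 2004; Weinberger *et al.*, 2006]. Bian and Tao [2011] minimized a convex loss over pairs, studied convergence to the metric of least expected loss, and evaluated the result by nearest neighbor classification. Later work gave finite sample bounds for the pairwise risk [Verma and Branson, 2015; Cao *et al.*, 2016]. These bounds do not say whether the limiting metric is good for classification.

Guarantees for classification exist for linear classifiers built on suitably good similarities [Balcan *et al.*, 2008; Bellet *et al.*, 2013], and for rank one similarities with two classes [Bao *et al.*, 2022]. Recent analyses of similarity and contrastive learning [Zhou *et al.*, 2024; Lin and Mei, 2025; Li *et al.*, 2026] measure excess risk from the best unrestricted function of a pair, as in the classical theory [Zhang, 2004; Bartlett *et al.*, 2006]. For metrics, that excess risk can remain bounded away from zero however rich the features are.

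In this paper, we measure excess risk from the infimum over metrics and obtain three results.

1. The learned embedding is nearly sufficient for the label, with a bound of optimal order (Theorem 3.1).
2. A recoding by random balls, which uses no labels, turns any nearly optimal metric into a nearly optimal nearest neighbor rule (Theorem 3.2). This main result makes loss based metric learning universally Bayes consistent for any number of classes.
3. The recoding cannot simply be omitted. With three or more classes, direct use of a well trained metric is inconsistent for every loss that we treat. With two classes, it is consistent exactly when the link function of the loss is a mixture of powers (Theorem 4.5).

We then apply these results to the two losses of Bian and Tao. We also give data on which their algorithm is inconsistent although the Euclidean rule is consistent.

Several ideas come from earlier work. Mahamud and Hebert [2003] and Breuel [2007] studied neighbors chosen by the true probability that two labels agree. Breuel showed that this probability determines the posterior up to relabeling, and that its nearest neighbor rule can be improved. Okuno *et al.* [2019] studied the shifted inner products of Section 2.2. Random landmarks appear in [Balcan *et al.*, 2008; Tosh *et al.*, 2021], and our variance decrement argument follows the pattern of weak regularity [Frieze and Kannan, 1999].

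## 2 Loss based Metric Learning over All Embeddings

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{1,\dots,K\}$. A prime denotes an independent copy, or the value of a function at that copy. We assume that the distribution of $X$ is atomless. This can always be arranged by appending an independent uniform coordinate to $X$.

Let $\eta(x)\in\mathbb R^K$ be the vector of class probabilities at $x$. The Bayes error is $L^\star=1-\mathbb E\max_y\eta_y(X)$. Two instances have the same label with probability
$$p(x,x')=\langle\eta(x),\eta(x')\rangle .$$

### 2.1 Expected Risk

Let $\mathcal F$ consist of the decision functions
$$f(x,x')=c-\|\varphi(x)-\varphi(x')\|^2,\tag{1}$$
where $c\ge0$ and $\varphi$ is a bounded measurable map into a Euclidean space of any finite dimension. This covers Mahalanobis metrics on bounded features, as well as bounded neural embeddings. With $r=1$ if $Y=Y'$ and $r=-1$ otherwise, the risk is
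$$\mathcal R(f)=\mathbb E\,\ell(rf)=\mathbb E\,F(p,f),\qquad F(p,u)=p\,\ell(u)+(1-p)\,\ell(-u).$$
We write $\mathcal R^\star=\inf_{\mathcal F}\mathcal R$ and $\varepsilon=\varepsilon(f)=\mathcal R(f)-\mathcal R^\star$. The infimum need not be attained. The following assumption holds throughout.

**Assumption 2.1.** *The loss $\ell:\mathbb R\to[0,\infty)$ is convex and nonincreasing. Its derivative is bounded and $\beta$-Lipschitz, and $\ell'(0)<0$.*

Put $A(u)=-\ell'(-u)$ and $B(u)=A(u)+A(-u)$. Let $a=\sup A$ and $b=\inf B$, so that $b\ge-\ell'(0)>0$. The function $A/a$ is a continuous distribution function. The derivative of $F$ in $u$ is
$$F'(p,u)=A(u)-pB(u).\tag{2}$$

### 2.2 Perturbing a Metric

Every $f\in\mathcal F$ has the form
$$\langle\psi(x),\psi(x')\rangle+\rho(x)+\rho(x')\tag{3}$$
with bounded measurable $\rho$ and bounded measurable finite dimensional $\psi$. The converse holds in the limit.

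**Property 2.2.** *Every function of the form (3) has risk at least $\mathcal R^\star$.*

*Proof.* Choose $c\ge0$ so large that $\sigma^2=c/2-\rho-\|\psi\|^2/2$ is nonnegative. Then (3) equals
$$c-\|\psi-\psi'\|^2/2-\sigma^2-\sigma'^2.$$
Split $\mathcal X$ into $N$ sets of equal probability, and let $i(x)$ be the index of the set containing $x$. Take $\varphi(x)=(\psi(x)/\sqrt2,\ \sigma(x)e_{i(x)})$, where the $e_i$ are orthonormal.

The resulting function (1) is bounded uniformly in $N$. It equals (3) outside the event $i(X)=i(X')$, which has probability $1/N$. Hence its risk converges to that of (3). □

**Property 2.3.** *Let $f\in\mathcal F$, and let $G=\langle\psi,\psi'\rangle$ with $\psi$ as in (3). Then*
$$\mathbb E[F'(p,f)\,G]\ge-\sqrt{2\beta\varepsilon\,\mathbb EG^2}.\tag{4}$$

*Proof.* For $t\ge0$, the function $f+tG$ has the form (3). Therefore
$$\mathcal R^\star\le\mathcal R(f+tG)\le\mathcal R(f)+t\,\mathbb E[F'(p,f)G]+\tfrac12\beta t^2\,\mathbb EG^2 .$$
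Minimizing over $t\ge0$ gives (4). □

## 3 Sufficiency and Consistency

We first show that a nearly optimal embedding determines the posterior up to a small error. We then show how to extract this information from random balls.

### 3.1 Sufficiency of the Learned Metric

For a statistic $T=T(X)$, put
$$\bar\eta=\mathbb E[\eta\mid T],\qquad \xi=\eta-\bar\eta,\qquad \Sigma=\mathbb E\,\xi\xi^{\top},\qquad v=\mathbb E\|\xi\|^2 .$$
Let $L^\star(T)$ be the least error of a classifier that sees only $T$. Then
$$L^\star(T)-L^\star=\mathbb E\big[\max_y\eta_y-\max_y\bar\eta_y\big]\le\sqrt v,\qquad v=\operatorname{tr}\Sigma\le\sqrt K\,\|\Sigma\|_F.\tag{5}$$

We apply (4) to $G=\langle\xi,\xi'\rangle$, for which $\mathbb EG^2=\|\Sigma\|_F^2$. Since $p=G+\langle\bar\eta,\eta'\rangle+\langle\xi,\bar\eta'\rangle$, equation (2) gives
$$\mathbb E[F'(p,f)G]=-\mathbb E[B(f)G^2]+E_1-E_2,$$
where
$$E_1=\mathbb E\big[(A(f)-B(f)\langle\bar\eta,\eta'\rangle)\,G\big],\qquad E_2=\mathbb E\big[B(f)\langle\xi,\bar\eta'\rangle\,G\big].$$
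Thus, for every statistic $T$ and every $f\in\mathcal F$,
$$b\,\|\Sigma\|_F^2\le\sqrt{2\beta\varepsilon}\,\|\Sigma\|_F+|E_1|+|E_2|.\tag{6}$$

**Theorem 3.1.** *For every $f\in\mathcal F$, its embedding $\varphi$ satisfies*
$$\mathbb E\big\|\eta-\mathbb E[\eta\mid\varphi(X)]\big\|^2\le\frac{\sqrt{2\beta K\varepsilon}}{b},\qquad L^\star(\varphi)-L^\star\le\Big(\frac{2\beta K\varepsilon}{b^2}\Big)^{1/4}.$$
*For the log loss, the second bound is attained up to an absolute factor for every even $K$ and arbitrarily small $\varepsilon$.*

*Proof.* Take $T=\varphi(X)$. Given $T$ and $X'$, the factor multiplying $G$ in $E_1$ is constant and $\xi$ has mean zero. Hence $E_1=0$. Exchanging the roles of $X$ and $X'$ gives $E_2=0$. Both bounds now follow from (5) and (6).

For the last claim, take $K$ equally likely cells. On cell $2j-1$, the classes $2j-1$ and $2j$ have probabilities $(1+\delta)/2$ and $(1-\delta)/2$. On cell $2j$ these probabilities are exchanged. Map both cells to $te_j$ and set $c=0$. Then $L^\star(\varphi)-L^\star=\delta/2$.

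Pairs with the same image have total probability $2/K$. On them $f=0$ and $p=(1\pm\delta^2)/2$. The loss exceeds its pointwise minimum by the Bernoulli Kullback–Leibler divergence $\mathrm{KL}(p\,\|\,1/2)\le\delta^4$. On all other pairs $p=0$, and the loss vanishes as $t\to\infty$. Thus $\varepsilon\le3\delta^4/K$ for large $t$. □

Smoothness cannot be dropped. For the ordinary hinge loss, if all class probabilities are below $1/2$, the constant $-1$ minimizes the risk. As in Property 2.2, it is approached by embeddings of an appended noise coordinate, which carry no information about $Y$.

### 3.2 A Consistent Nearest Neighbor Rule

Sufficiency alone does not make a representation useful, because every injective map is sufficient. We need the label information to be readable from a number of bits that does not depend on $P$ or $\varphi$.

Let $U$ have distribution function $A/a$, and let $V=\pm U$ with an independent fair sign.

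**Algorithm 1** Nearest neighbor classification by random balls

> **Input:** A function $f\in\mathcal F$, unlabeled instances $Z_1,\dots,Z_N$, a reference sample of $m$ labeled instances, and $k\le m$.
>
> 1. Draw independent copies $V_1,\dots,V_N$ of $V$.
> 2. Encode each $x$ by the $N$ bits $\mathbf 1\{\|\varphi(x)-\varphi(Z_j)\|^2\le c-V_j\}$.
> 3. Find the $k$ reference instances whose codes are closest to that of the query in Hamming distance.
>
> **Output:** Their most frequent label.

All instances are drawn independently from $P$, and independently of any data used to learn $f$. Ties are broken by index throughout.

**Theorem 3.2.** *For every $P$ and every $f\in\mathcal F$, the expected error $L$ of Algorithm 1 satisfies*
$$L-L^\star\le\Big(\frac{8\beta K\varepsilon}{b^2}\Big)^{1/4}+\Big(\frac{6aK}{b\sqrt N}\Big)^{1/2}+\sqrt{\frac2k}+\frac{2^Nk}{m}.\tag{7}$$

*Proof.* Fix the first $j$ balls, let $T$ be the code that they define, and use the notation of Section 3.1. A further bit $\chi_{z,u}(x)=\mathbf 1\{f(x,z)\ge u\}$ lowers $v$ by
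$$\Delta(z,u)=\mathbb E\big\|\mathbb E[\xi\mid T,\chi_{z,u}]\big\|^2 .$$
We first bound $\bar\Delta=\mathbb E\,\Delta(Z,V)$ from below, where $Z$ is distributed as $X$.

If $\theta$ is a function of $T$ with $|\theta|\le1$, then $\mathbb E[\theta\xi]=0$ and $\|\mathbb E[\theta\chi_{z,u}\xi]\|\le\sqrt{\Delta(z,u)}$. By the definition of $U$,
$$A(f(x,z))=a\,\mathbb E_U\chi_{z,U}(x),\qquad A(-f(x,z))=a-a\,\mathbb E_U\chi_{z,-U}(x).$$
Consequently, for any two such functions $\theta_1,\theta_2$ and every $z$,
$$\Big\|\mathbb E\big[\big(\theta_1A(f(X,z))+\theta_2A(-f(X,z))\big)\xi\big]\Big\|\le2a\,\mathbb E_V\sqrt{\Delta(z,V)}.\tag{8}$$

In $E_1$, condition on $X'=z$ and apply (8) with $\theta_1=1-\langle\bar\eta,\eta(z)\rangle$ and $\theta_2=-\langle\bar\eta,\eta(z)\rangle$. The Cauchy–Schwarz inequality gives
$$|E_1|\le2a\,\mathbb E\big[\|\xi(Z)\|\sqrt{\Delta(Z,V)}\big]\le2a\sqrt{v\bar\Delta}.$$
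In $E_2$, condition on $X=z$ and apply (8) to $X'$ with $\theta_1=\theta_2=\langle\xi(z),\bar\eta'\rangle$, which lies in $[-1,1]$. This gives the same bound. Hence (6) becomes
$$b\,\|\Sigma\|_F^2\le\sqrt{2\beta\varepsilon}\,\|\Sigma\|_F+4a\sqrt{v\bar\Delta}.$$

Let $v_*=2\sqrt{2\beta K\varepsilon}/b$. If $v>v_*$, then by (5) the first term on the right is at most half of the left side. It follows that $bv^2/(2K)\le4a\sqrt{v\bar\Delta}$, that is,
$$\bar\Delta\ge\kappa v^3,\qquad \kappa=\frac{b^2}{64a^2K^2}.\tag{9}$$

Next, let $v_j$ be the value of $v$ after $j$ random balls, and put $w_j=\mathbb E[v_j\mathbf 1\{v_j>v_*\}]$. The sequence $v_j$ is nonincreasing, so (9) and Jensen's inequality give $w_j-w_{j+1}\ge\kappa w_j^3$. As long as $w_{j+1}>0$, convexity of $w^{-2}$ then gives $w_{j+1}^{-2}\ge w_j^{-2}+2\kappa$. Therefore
$$\mathbb Ev_N\le v_*+(2\kappa N)^{-1/2}\le v_*+\frac{6aK}{b\sqrt N}.$$
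By (5), the first two terms of (7) bound $\mathbb EL^\star(T)-L^\star$ for the full code $T$.

Finally, fix all the balls. Among the query and the $m$ reference instances, at most $2^Nk$ have a code that occurs at most $k$ times. By exchangeability, the query shares its code with at least $k$ reference instances, except with probability at most $2^Nk/m$.

In that case, given all the codes, the $k$ selected labels are independent with the distribution $\bar\eta$ of the query's code. Their frequency vector $\hat\eta$ satisfies $\mathbb E\|\hat\eta-\bar\eta\|^2\le1/k$. The error of the vote exceeds $1-\max_y\bar\eta_y$ by at most $\sqrt2\|\hat\eta-\bar\eta\|$. This gives the last two terms. □

We now apply the theorem to the estimator of Bian and Tao [2011]. Let $\Phi_d(x)$ list the first $d$ members of a sequence of functions that are bounded by $1$ and have dense span in $L^2(P_X)$. On a Euclidean space, sines and cosines with rational frequencies work for every $P$. The estimator $\hat f$ minimizes the average loss $\hat{\mathcal R}$ over all pairs of $n$ training instances, among the functions
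$$c-(\Phi_d-\Phi_d')^{\top}M(\Phi_d-\Phi_d'),\qquad 0\preceq M\preceq\alpha I,\quad 0\le c\le\alpha .\tag{10}$$

**Corollary 3.3.** *Let $\alpha,d\to\infty$ with $\alpha^2d^3/n\to0$. Run Algorithm 1 on $\hat f$ with $m=n$, $k=\lceil n^{1/3}\rceil$ and $N=\lceil\frac13\log_2n\rceil$. Then its expected error converges to $L^\star$, for every $P$ and every $K$.*

*Proof.* The function (10) is the inner product of $\operatorname{diag}(M,c)$, whose Frobenius norm is at most $\alpha\sqrt{d+1}$, with a matrix of norm at most $4d+1$. The empirical risk is an average, over permutations of the sample, of means of $\lfloor n/2\rfloor$ independent terms. Jensen's inequality, symmetrization and contraction [Boucheron *et al.*, 2005] give
$$\mathbb E\sup|\hat{\mathcal R}-\mathcal R|=\mathcal O\big(a\alpha d^{3/2}/\sqrt n\big).\tag{11}$$
Every bounded $\varphi$ is an $L^2$ limit of linear images of the $\Phi_d$, and the corresponding functions (1) converge in $L^1$. Since $\ell$ is Lipschitz, the least risk in (10) converges to $\mathcal R^\star$. Hence $\mathbb E\,\varepsilon(\hat f)\to0$, and the expectation of the right side of (7) tends to zero. □

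## 4 Neighbors in the Learned Metric Itself

Let $L_{m,k}(f)$ be the expected error of the *direct rule*, which votes among the $k$ reference instances closest to the query in the metric $\|\varphi-\varphi'\|$. We call a sequence $(f,k,m)$ *well trained* if
$$k\to\infty,\qquad k/m\to0,\qquad \varepsilon(f)=o(k/m).$$
The last condition says that the metric is accurate relative to the fraction of the sample that votes.

In this section we also assume that $F(p,\cdot)$ has a unique minimizer $g(p)$ for each $0<p<1$. We call $g$ the *link*. The function $q=A/B$ is continuous and nondecreasing, and
$$F'(p,u)=B(u)(q(u)-p).$$
Hence $q(g(p))=p$, the link is continuous and strictly increasing, and $g(1-p)=-g(p)$.

We use the following standard inequality. If $\Gamma$ is bounded below and has a $\beta$-Lipschitz derivative, then
$$\Gamma'(u)^2\le2\beta\,(\Gamma(u)-\inf\Gamma).\tag{12}$$
We call $P$ *anchored* if $\operatorname{ess\,sup}\eta_y=1$ for every class $y$.

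### 4.1 When the Direct Rule Succeeds

Let $\mathcal R_0=\mathbb E\inf_uF(p,u)$ be the infimum of the risk over unrestricted decision functions.

**Property 4.1.** *Suppose that $\mathcal R^\star=\mathcal R_0$, and that $K=2$ or $P$ is anchored. Then $L_{m,k}(f)\to L^\star$ along every well trained sequence. For anchored $P$, the condition $k\to\infty$ is unnecessary.*

*Proof.* By (12), $\mathbb E(q(f)-p)^2\le2\beta\varepsilon/b^2$. Let $\mathcal N$ index the $k$ neighbors of $X$, and let $\mathcal N^\star$ index the $k$ largest values of $p_j=p(X,X_j)$. The set $\mathcal N$ maximizes the sum of $q_j=q(f(X,X_j))$ over sets of size $k$. Therefore
$$0\le\frac1k\sum_{\mathcal N^\star}p_j-\frac1k\sum_{\mathcal N}p_j\le\Big(\frac2k\sum_{j=1}^m(q_j-p_j)^2\Big)^{1/2}.$$
The right side has expectation $\mathcal O(\sqrt{\varepsilon m/k})$, which tends to zero. Since $k/m\to0$, it follows that
$$\frac1k\sum_{\mathcal N}p_j\longrightarrow\operatorname*{ess\,sup}_{x'}p(X,x')\quad\text{in probability.}\tag{13}$$

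If $P$ is anchored, the limit is $\max_y\eta_y(X)$. The winning class $\hat y$ has at least $k/K$ votes, so
$$\max_y\eta_y(X)-\eta_{\hat y}(X)\le\frac Kk\sum_{j\in\mathcal N}\big(\max_y\eta_y(X)-\eta_{Y_j}(X)\big).$$
Given the instances, $\eta_{Y_j}(X)$ has mean $p_j$. By (13), the expectation of the right side tends to zero.

If $K=2$, put $s=\eta_1-\eta_2$, so that $p=(1+ss')/2$. On the event $s(X)>0$, (13) says that the mean of $s(X_j)$ over $\mathcal N$ converges to $\operatorname{ess\,sup}s>0$. As $k\to\infty$, class 1 wins with probability tending to one. The case $s(X)<0$ is symmetric, and $s(X)=0$ contributes no excess error. □

### 4.2 When the Direct Rule Fails

Suppose that $\mathcal X$ is split into finitely many cells of positive probability, and that $\eta$ is constant on each. The cells $C_0,\dots,C_J$ are *mixed*, meaning that the value $p_{ij}$ of $p$ on $C_i\times C_j$ lies in $(0,1)$. Their probabilities are proportional to weights $\mu_i$. Any remaining cells are *pure*, meaning that one class has probability one.

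Let $\mathcal C$ be the cone of symmetric matrices $H$ such that $z^{\top}Hz\ge0$ whenever $\sum_iz_i=0$. Equivalently, the matrix $[H_{ij}-H_{i0}-H_{0j}+H_{00}]$ is positive semidefinite. Thus $\mathcal C$ consists of the matrices of the form (3).

Let $f^\circ$ minimize
$$\sum_{i,j=0}^J\mu_i\mu_jF(p_{ij},H_{ij})\tag{14}$$
over $H\in\mathcal C$. A minimizer exists because each term is coercive. Put $W_{ij}=F'(p_{ij},f^\circ_{ij})$ and $S_{ij}=\mu_i\mu_jW_{ij}$. Optimality over a convex cone gives
$$\langle S,H\rangle\ge0\quad(H\in\mathcal C),\qquad\langle S,f^\circ\rangle=0.\tag{15}$$
Define $W(x,x')=W_{ij}$ on $C_i\times C_j$, and $W=0$ if either instance lies in a pure cell.

**Property 4.2.** *Every $f$ of the form (3) satisfies $\mathbb E(F'(p,f)-W)^2\le2\beta\varepsilon(f)$.*

*Proof.* Let $\mathcal R^\dagger=\mathbb E\inf_u[F(p,u)-Wu]$. The averages of $f$ over the blocks $C_i\times C_j$ form a matrix in $\mathcal C$, so $\mathbb E[Wf]\ge0$ by (15). Applying (12) to $F(p,u)-Wu$ gives
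$$\mathbb E(F'(p,f)-W)^2\le2\beta\,(\mathcal R(f)-\mathcal R^\dagger).$$
It remains to prove $\mathcal R^\star\le\mathcal R^\dagger$. By (15), $\mathcal R^\dagger$ is the risk of $f^\circ$ on the mixed blocks plus the integrated pointwise infimum on the other blocks.

Form a symmetric matrix indexed by all cells. On the mixed cells use $f^\circ+\delta I$, with $\delta>0$. At each off-diagonal entry involving a pure cell, use a value whose loss is within $\delta$ of the infimum. At each pure diagonal entry, use $t$.

For large $t$ this matrix has the form (3). Otherwise there would be unit vectors with zero sum and negative quadratic form as $t\to\infty$. Their pure coordinates would tend to zero, and a limit $z$ would satisfy $z^{\top}(f^\circ+\delta I)z\le0$, which is impossible.

On a pure diagonal block the loss is $\ell(t)$, which tends to $\inf\ell$. Letting $t\to\infty$ and then $\delta\to0$, Property 2.2 gives the claim. □

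We say that class 1 *leads* a cell if it is the unique most likely class there. We call the distribution a *trap* if class 1 is not a most likely class in $C_0$, and there is a level $u_0$ such that:

- $F'(p,u_0)<W$ on $C_0\times C$ for some cell $C$;
- $F'(p,u_0)>W$ on $C_0\times C'$ for every cell $C'$ that class 1 does not lead.

**Property 4.3.** *For a trap, $\liminf L_{m,k}(f)>L^\star$ along every well trained sequence.*

*Proof.* Call a pair exceptional if it lies in $C_0\times C$ and $f\le u_0$, or in one of the blocks $C_0\times C'$ and $f\ge u_0$. Since $F'(p,\cdot)$ is nondecreasing, $|F'(p,f)-W|$ exceeds a positive constant on these pairs. By Property 4.2, they have probability $\mathcal O(\varepsilon)$. A query in $C_0$ therefore forms $\mathcal O(\varepsilon m)=o(k)$ exceptional pairs with the reference sample, in expectation.

With probability tending to one, a fixed fraction of that sample lies in $C$, and so more than $k$ reference instances have $f>u_0$. Then all neighbors have $f>u_0$, and all but $o_P(k)$ of them lie in cells led by class 1. Hence class 1 wins with probability tending to one, which is suboptimal on $C_0$. □

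The next property constructs traps. It shows that the metric constraint can distort the distances from a nearly ambiguous cell by more than the labels of that cell can correct. For $0<t<1$, define
$$h(t)=g\big(\tfrac1K+(1-\tfrac1K)t\big)-g\big(\tfrac1K\big).$$

**Property 4.4.** *If a matrix $H=[h(s_is_j)]_{i,j=1}^J$ with $s_i\in(0,1)$ is not positive semidefinite, then there is an anchored trap with $K$ classes.*

*Proof.* Take $J$ minimal. All proper principal submatrices of $H$ are then positive semidefinite. The entries are positive, so $J\ge2$.

The matrix $H$ is invertible. Indeed, if it had a nonzero null vector, we could add a multiple of that vector to any vector so as to make one coordinate zero, without changing the quadratic form. This would make $H$ positive semidefinite.

Relabel so that $(H^{-1}\mathbf 1)_J\ne0$. Put $v=H^{-1}e_J$ and $v_0=-\sum_{j=1}^Jv_j$, which is nonzero. Since $(Hv)_1=0$ and the entries of $H$ are positive, $v$ has coordinates of both signs. Choose $j^\star\ge1$ with $v_{j^\star}/v_0>0$.

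*The distribution.* Let $\omega>0$ be small and put $s_0=-\omega^3$. For $0\le i\le J$, give $C_i$ the posterior $(1-s_i)\mathbf 1/K+s_ie_1$. Then
$$p_{ij}=\tfrac1K+(1-\tfrac1K)s_is_j .$$
Class 1 leads $C_1,\dots,C_J$ and is the least likely class in $C_0$. Fix $\mu_0\ge1$ with $\mu_0v_{j^\star}/v_0\ge3$. Set $\mu_j=1$ for $1\le j<J$, and $\mu_J=\omega$. Add one pure cell for each class. On $C_0\times\mathcal X$ we have $|p-1/K|\le\omega^3$. We now let $\omega\to0$.

*The minimizer.* Put $\delta=\omega^{2/3}$ and $\Lambda=\sum_{j<J}H_{jJ}^2$. By a Schur complement, $H+\operatorname{diag}(\delta,\dots,\delta,\Lambda/\delta)$ is positive semidefinite. Border it by a zero row and column, and add $g(1/K)$ to every entry. The result lies in $\mathcal C$. Its value in (14) exceeds the sum of the entrywise minima by
$$\mathcal O(\delta^2+\omega^2/\delta+\omega^3)=o(\omega).$$
The three terms come from the diagonal entries with $1\le j<J$, the entry $(J,J)$, and row and column $0$, respectively.

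The minimizer $f^\circ$ does at least as well, and every entry other than $(J,J)$ has weight at least $\omega$. By (12), $q(f^\circ_{ij})-p_{ij}\to0$ at those entries, so $f^\circ_{ij}-g(p_{ij})\to0$. Thus the positive semidefinite matrix
$$G=[f^\circ_{ij}-f^\circ_{i0}-f^\circ_{0j}+f^\circ_{00}]_{i,j=1}^J$$
converges to $H$ at every entry except $(J,J)$. Since $H$ is not positive semidefinite, $\liminf(G_{JJ}-H_{JJ})>0$. Hence $f^\circ_{JJ}$ stays above $g(p_{JJ})$ by a positive constant, and $\liminf W_{JJ}>0$.

*The multipliers.* By (15), $S\succeq0$ and $S\mathbf 1=0$. The block $S^\circ$ of $S$ with indices $1,\dots,J$ satisfies $\langle S^\circ,G\rangle=\langle S,f^\circ\rangle=0$, so $GS^\circ=0$.

The first $J-1$ rows of $G$ converge to those of $H$, which are independent and annihilate $v$. For small $\omega$, their null space is therefore spanned by a vector $z$ with $z\to v$. Extending $z$ by $z_0=-\sum_{j\ge1}z_j$, we obtain $S=\kappa zz^{\top}$ with $\kappa\ge0$.

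From $\kappa z_J^2=\omega^2W_{JJ}$ we get $\liminf\kappa/\omega^2>0$. Hence, for a constant $c_1>0$ and small $\omega$,
$$W_{00}=\frac{\kappa z_0^2}{\mu_0^2}\ge c_1\omega^2,\qquad W_{0j^\star}=W_{00}\,\frac{\mu_0z_{j^\star}}{\mu_{j^\star}z_0}\ge2W_{00}.$$
Also $W_{00}\to0$, so there is a level $u_0$ with $F'(1/K,u_0)=\frac32W_{00}$. On $C_0\times\mathcal X$, the value $F'(p,u_0)$ differs from this by at most $2a\omega^3$. For small $\omega$ it lies strictly between $W_{00}$ and $2W_{00}$. Since $W=0$ on blocks with a pure cell, both trap conditions hold with $C=C_{j^\star}$. □

### 4.3 The Complete Answer

We call $\ell$ *directly consistent* for $P$ if $L_{m,k}(f)\to L^\star$ along every well trained sequence.

We use the Bernstein–Widder theorem [Widder, 1934]. It states that if $\Psi$ is continuous on $(0,\infty)$ and every matrix $[\Psi(x_i+x_j)]$ with $x_i>0$ is positive semidefinite, then $\Psi(x)=\int_{\mathbb R}e^{-\lambda x}\,d\nu(\lambda)$ for a nonnegative measure $\nu$.

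**Theorem 4.5.**

*(a) For $K=2$, the loss is directly consistent for every $P$ if and only if there is a nonnegative measure $\nu$ with*
$$g\Big(\frac{1+t}2\Big)=\int_{(0,\infty)}t^\lambda\,d\nu(\lambda),\qquad0<t<1.\tag{16}$$

*(b) For $K\ge3$, no loss satisfying our assumptions is directly consistent for every $P$.*

*(c) For $K\ge3$, the loss is directly consistent for every anchored $P$ if and only if $g$ is affine.*

*In each negative case there is a trap, so one distribution defeats every well trained sequence.*

*Proof.* If there is no anchored trap, Property 4.4 lets us apply the Bernstein–Widder theorem to $h(e^{-x})$. Since $h(0+)=0$, the measure gives no mass to $(-\infty,0]$. Thus
$$h(t)=\int_{(0,\infty)}t^\lambda\,d\nu(\lambda).\tag{17}$$

(a) For $K=2$, (17) is (16), which proves necessity. Conversely, (16) and the symmetry of $g$ give, for $s,s'\in(-1,1)$,
$$g\Big(\frac{1+ss'}2\Big)=\int\operatorname{sgn}(s)|s|^\lambda\operatorname{sgn}(s')|s'|^\lambda\,d\nu(\lambda),$$
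which is a positive semidefinite kernel.

Approximate $s=\eta_1-\eta_2$ pointwise by simple functions $s_n$ that lie between $0$ and $s$ and satisfy $|s_n|<1$. Put $p_n=(1+s_ns_n')/2$. Then $g(p_n)$ has the form (3). Since $p_n$ lies between $1/2$ and $p$, we have $F(p,g(p_n))\le\ell(0)$.

Moreover, $F(p,g(p_n))\to\inf_uF(p,u)$. For $0<p<1$ this follows from continuity. For $p=1$ it follows from $\ell(g(p_n))\le F(p_n,u)/p_n\to\ell(u)$ for every $u$, and $p=0$ is symmetric. Dominated convergence and Property 2.2 give $\mathcal R^\star=\mathcal R_0$, so Property 4.1 applies.

(b) Take one mixed cell $C_0$ with posterior $(0.4,0.45,0.15,0,\dots,0)$, and one pure cell $C$ of class 1. Problem (14) is unconstrained, so $W=0$. We have $p=0.385$ on $C_0\times C_0$ and $p=0.4$ on $C_0\times C$. This is a trap with $u_0=g(0.39)$. Its asymptotic excess error is at least $0.05\,P(C_0)$.

(c) If $g$ is affine, then $g(p)=\gamma(2p-1)$ with $\gamma>0$. The function $\gamma(2\langle\eta,\eta'\rangle-1)$ has the form (3). It minimizes $F(p,\cdot)$ pointwise, including at $p\in\{0,1\}$ by continuity of $q$. Hence $\mathcal R^\star=\mathcal R_0$, and Property 4.1 applies.

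Conversely, suppose that there is no anchored trap. By (17), $g$ is analytic on $(1/K,1)$. By symmetry it is analytic on $(0,1-1/K)$, and hence on $(0,1)$. In particular, $h(t)/t$ stays bounded as $t\to0$, which forces $\nu((0,1))=0$.

It follows that $g$ is convex on $(1/K,1)$ and, by symmetry, concave on $(0,1-1/K)$. It is affine on the overlap, and therefore affine everywhere by analyticity. □

For anchored distributions, the positive cases include $k=1$. This differs from the behavior of a fixed Euclidean metric, whose limiting 1-nearest neighbor error is $1-\mathbb E\|\eta\|^2$ [Cover and Hart, 1967].

## 5 Example Algorithms

We now consider the two losses of Bian and Tao [2011]. Both satisfy all our assumptions, so Corollary 3.3 applies to both.

### 5.1 The Log Loss

For $\ell(u)=\ln(1+e^{-u})$, we have $a=b=1$ and $\beta=1/4$. The function $q$ is the sigmoid, and $V$ has the logistic distribution. The link satisfies
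$$g\Big(\frac{1+t}2\Big)=\ln\frac{1+t}{1-t}=2\sum_{j\ge0}\frac{t^{2j+1}}{2j+1}.$$
Thus the log loss is directly consistent for two classes. With three or more classes, it fails even for some anchored distributions.

For this loss, the $2^N$ possible codes can be replaced by $N$ linear coefficients per class.

**Property 5.1.** *For the log loss, every $f\in\mathcal F$ and every class $y$,*
$$\mathbb E\min_{\theta\in\mathbb R^N}\Big\|\eta_y-\sum_{j=1}^N\theta_j\,q(f(\cdot,Z_j))\Big\|_{L^2(P_X)}^2\le\sqrt{\varepsilon/2}+2N^{-1/3}.$$

*Proof.* Let $Q$ be the integral operator with kernel $q(f)$. Let $\Pi$ project onto its finitely many eigenfunctions with eigenvalue above $\tau>0$. These eigenfunctions are bounded, and so is $e=\eta_y-\Pi\eta_y$.

Here $F'(p,f)=q(f)-p$. Applying (4) to $G=ee'$ gives
$$-\sqrt{\varepsilon/2}\,\|e\|^2\le\langle e,Qe\rangle-\sum_{i=1}^K\langle e,\eta_i\rangle^2\le\tau\|e\|^2-\|e\|^4 .$$
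Hence $\|e\|^2\le\tau+\sqrt{\varepsilon/2}$.

Write $\Pi\eta_y=Qw$ with $\|w\|\le1/\tau$. The choice $\theta_j=w(Z_j)/N$ estimates $Qw$ without bias and with variance at most $1/(N\tau^2)$. Taking $\tau=N^{-1/3}$ gives the bound. □

### 5.2 The Smoothed Hinge Loss

This loss equals $\frac12-u$ for $u<0$, and $\frac12\max(0,1-u)^2$ otherwise. Here $a=b=\beta=1$, and $V$ is uniform on $[-1,1]$.

Since $q(u)=1/(2-u)$ on $[0,1]$, the two class link is $h(t)=2t/(1+t)$. For distinct $s,s'\in(0,1)$,
$$h(s^2)h(s'^2)-h(ss')^2=4s^2s'^2\Big[\frac1{(1+s^2)(1+s'^2)}-\frac1{(1+ss')^2}\Big]<0 .$$
By Property 4.4, this loss has a trap already with two classes.

If the parabola is instead continued to $u=-1$ before the loss becomes linear, we obtain a multiple of the modified Huber loss [Zhang, 2004]. Its link is $g(p)=2p-1$, so it meets the conditions of both Theorem 4.5(a) and Theorem 4.5(c).

### 5.3 Failure on a Single Sample

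Traps also affect the original procedure, in which one sample supplies both the Mahalanobis metric and the neighbors. Given a trap, let $I$ be the cell index and put $D=\lceil\ln^2n\rceil$. Represent an instance by
$$X=e_I\otimes(1,\zeta),$$
where $\zeta$ is uniform on the unit sphere of $\mathbb R^D$ and independent of $(I,Y)$.

**Theorem 5.2.** *Fix a sufficiently large $\alpha$, and learn $\hat f$ in (10) from $n$ such instances, using their coordinates as features. Let $k/\ln^5n\to\infty$ and $k/n\to0$. On the same sample, the $k$-nearest neighbor rule in the learned metric has excess error bounded away from zero for large $n$. The excess error of the Euclidean rule tends to zero.*

*Proof.* Squared Euclidean distances equal $4$ between cells and are almost surely smaller within a cell. This proves the last statement.

A function $f$ in (10) is $\mathcal O(\alpha)$-Lipschitz in $\zeta$ and in $\zeta'$. By concentration on the sphere, such a function deviates from its mean in either variable by more than $\gamma$ with probability at most $2\exp(-c_2D\gamma^2/\alpha^2)$, where $c_2>0$ is absolute. Hence the function $\bar f$ obtained by averaging over blocks of cells satisfies $\mathcal R(\bar f)=\mathcal R(f)+o(1)$, uniformly in $f$.

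Every blockwise constant function (3) is such an average once $\alpha$ is large enough, independently of $D$. To see this, use the linear map $e_i\otimes(1,\zeta)\mapsto(\psi_i/\sqrt2,\ \sigma_ie_i\otimes\zeta)$, with $\sigma$ as in Property 2.2. The proof of Property 4.2 shows that these functions approach $\mathcal R^\star=\mathcal R^\dagger$, which does not depend on $D$.

By (11), for large $\alpha$ the average $\bar f$ of the learned function therefore has $\varepsilon(\bar f)$ below any prescribed positive constant, with probability tending to one. Property 4.2 and the strict trap inequalities then give a constant $\gamma>0$ such that
$$\bar f>u_0+3\gamma\ \text{ on }C_0\times C,\qquad\bar f<u_0-3\gamma\ \text{ on each }C_0\times C'.$$

For all queries $x\in C_0$ outside a set of probability $o(1)$, the mean of $\hat f(x,\cdot)$ over each cell is within $\gamma$ of $\bar f$. The set of $x'$ at which $\hat f(x,x')$ differs from its cell mean by more than $\gamma$ has probability at most $1/n$ for large $n$.

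These sets belong to a fixed class of VC dimension $\mathcal O(D^2)$. By the relative VC inequality [Boucheron *et al.*, 2005], with probability tending to one, every set $E$ in such a class contains at most $2nP(E)+\mathcal O(D^2\ln n)$ sample points. For our sets this number is $o(k)$. As in Property 4.3, all but $o(k)$ neighbors lie in cells led by class 1.

The neighbors now depend on the labels through $\hat f$. However, given the instances, there are only $n^{\mathcal O(D^2)}$ possible neighbor sets. By Hoeffding's inequality and a union bound, with probability tending to one all their class counts are within $\mathcal O(\sqrt{kD^2\ln n})=o(k)$ of their conditional means. Thus class 1 wins on $C_0$ with probability tending to one. □

## 6 Conclusion

We have shown that minimizing a smooth convex pairwise loss over metrics preserves the class posterior, even when no metric approaches the best pairwise decision function. Random balls turn this fact into a universally consistent nearest neighbor rule, with an error bound that does not depend on the distribution or the dimension. Direct use of a well trained metric has such a guarantee only in the cases listed in Theorem 4.5.

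Some quantitative questions remain. The bound (7) decreases only as a power of $\log m$, and we have obtained the more economical linear representation of Property 5.1 only for the log loss. The excess errors produced by Property 4.4 are positive but may be small.
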